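# A FEASIBLE INTERIOR-POINT ALGORITHM FOR $P_*(\kappa)$-WEIGHTED LINEAR COMPLEMENTARITY PROBLEMS WITH BIT COMPLEXITY NEARLY LINEAR IN THE NUMBER OF DIGITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted linear complementarity problem with a $P_*(\kappa)$-matrix of order $n$ and arbitrary nonnegative weights. We assume that $\kappa$ and a strictly feasible point are given, and that each entry of the data, including the accuracy $\varepsilon$, is a fraction with $L$-bit numerator and denominator. We give a deterministic algorithm that returns a strictly feasible $\varepsilon$-solution in $\sqrt{1+\kappa}\,n^{5/2}L$ bit operations, up to a factor polylogarithmic in $n$, $\kappa$ and $L$. The usual analysis of path following gives a bound quadratic in $L$, because the number of iterations and the working precision both grow with $L$. Our iterations read only a short local model of the problem. Further digits are supplied by a recursion like that of the fast Euclidean algorithm.

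**Keywords.** Bit complexity; Interior-point algorithm; Sufficient matrix; Weighted linear complementarity problem.

**2020 Mathematics Subject Classification.** 90C33, 90C51, 68Q25.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $w\in\mathbb R^n_+$, the *weighted linear complementarity problem* (WLCP) asks for $(x,s)$ with

$$s=Mx+q,\qquad xs=w,\qquad x,s\ge0. \tag{1.1}$$

The case $w=0$ is the linear complementarity problem (LCP), which contains linear and convex quadratic programming.

Potra introduced (1.1) as a model for equilibrium problems [18] and gave an interior-point method (IPM) for sufficient matrices [19]. Its iteration bound is linear in the handicap $\kappa$, like the bounds for LCP that go back to Kojima, Megiddo, Noma and Yoshise [12]. Chi, Lesaja and Wang [2, Theorem 5.1] state the iteration bound

$$O\Big(\sqrt n\,(1+\kappa')\log\frac{\max x^0s^0+\|x^0s^0-w\|}{\varepsilon}\Big),\qquad 1+4\kappa'=(1+4\kappa)\frac{\max x^0s^0}{\min w}, \tag{1.2}$$

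for a strictly feasible start with $x^0s^0\ge w>0$; see also [3]. For LCP, Ma, Végh and Vladu [16] recently reduced the dependence on $\kappa$. They solve $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ linear systems per digit. E.-Nagy and Végh [7] replace $\kappa$ by its best value under row scaling.

These results leave open what an iteration has to cost in bit operations. In the finite-precision analyses of IPMs that we know, such as [8, 20], the word length grows at least linearly with the number of requested digits. So does the number of iterations, and the total is quadratic. This includes the analysis in [8] of methods that need only about $n^\omega$ arithmetic operations per digit for linear programming [4], where $\omega$ is an exponent for matrix multiplication. Iterative refinement [9] works with a solver of limited precision, but that solver must cope with the conditioning of the original matrix. Newton's method with precision doubling helps only close to a nonsingular solution.

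We remove the second factor. Suppose that $\kappa$ and a strictly feasible point are given and that the data are $L$-bit fractions. Put $\beta=\lceil\log_2(4n(1+4\kappa))\rceil$. For every $w\ge0$, Theorem 5.1 finds an $\varepsilon$-solution in

$$\tilde O\big(\sqrt{1+\kappa}\;n^{5/2}\beta^2L\big)\quad\text{bit operations}, \tag{1.3}$$

where $\tilde O$ hides a fixed power of $\log(2nL\beta)$. The method makes $O(\sqrt{n(1+\kappa)}\,\beta)$ iterations per digit, whatever the smallest weight. An iteration costs $\tilde O(n^2\beta)$ bit operations, amortized. To our knowledge, (1.3) is new even for $w=0$ and $\kappa=0$.

The following table compares the bounds, ignoring factors polylogarithmic in $n$, $\kappa$ and $L$. The first three rows charge $L$ bit operations for each arithmetic operation.

| Method | Problem | Bit operations |
|---|---|---|
| [2] | WLCP, $x^0s^0\ge w>0$ | $(1+\kappa')\,n^{\omega+1/2}L^2$ |
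| [16] | LCP | $\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\}\,n^\omega L^2$ |
| [4, 8] | linear programming | $n^\omega L^2$ |
| Theorem 5.1 | WLCP, $w\ge0$, strictly feasible start | $\sqrt{1+\kappa}\,n^{5/2}L$ |

For bounded $\kappa$, the last row improves on the third once $L>n^{5/2-\omega}$. The saving in precision matters when $\log(2+\kappa)$ is small compared with $L$.

The algorithm rests on three ideas.

*(i) Bounded local models.* In coordinates scaled to the current point, the feasible set is described by a matrix of norm at most $\sqrt{1+4\kappa}$, however ill-conditioned $M$ is. This is a form of the estimates in [12]; a sharp version is in [16]. We show that advancing $k$ phases along the path uses up only $O(k\beta)$ bits of this description.

*(ii) Recursion on the precision.* To advance $k$ phases, we advance $k/2$ phases with half of the bits, update the longer description once, and advance again. This pattern comes from the fast Euclidean algorithm [11, 15, 21], and it has also been used for lattice reduction [17]. Its use for path following is our main contribution.

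*(iii) Scaled gradient steps.* Within a phase we reduce the hyperbolic cosine potential of [4]. We bound the projected gradient through the dual multipliers, in the spirit of [13]. Low-rank updates [10] are scheduled as in [14], and their rounding errors are controlled by backward error as in [8].

Section 2 fixes the problem and the path. Section 3 describes the algorithm, Section 4 analyzes it, and Section 5 derives the complexity bound. Section 6 concludes.

**Conventions.** Products, quotients and scalar functions of vectors are taken componentwise. We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean or spectral norm, and $[t]_\pm=\max\{\pm t,0\}$. A power of two may have a negative exponent. All constants in $O(\cdot)$ are absolute.

## 2. The Problem

**2.1. $P_*(\kappa)$-WLCP.** Put $K=1+4\kappa$. The matrix $M$ is a $P_*(\kappa)$-matrix if

$$\sum_i[u_i(Mu)_i]_-\le K\sum_i[u_i(Mu)_i]_+\qquad\text{for all }u\in\mathbb R^n. \tag{2.1}$$

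Let $\mathcal F^0=\{(x,s)>0: s=Mx+q\}$.

**Assumption.** We are given an integer $\kappa\ge0$ for which (2.1) holds, and a point $(x^0,s^0)\in\mathcal F^0$. The accuracy $\varepsilon>0$ and the entries of $M,q,w,x^0,s^0$ are fractions whose numerators and denominators have at most $L$ bits.

We use the parameters

$$\beta=\lceil\log_2(4nK)\rceil,\qquad \lambda=2^{11}\beta,\qquad \Gamma=2^{11}\lceil\sqrt{nK}\rceil .$$

Note that $\beta\ge2$, $n\le2^\beta$ and $8\Gamma\le2^{8\beta}$. Passing between entrywise and Euclidean norms therefore costs only a factor $2^{O(\beta)}$.

**Lemma 2.1.** *Let $D$ be a positive diagonal matrix and $\bar M=DMD$. Then $I+\bar M$ is invertible, and $A=(I+\bar M)^{-1}(I-\bar M)$ satisfies $\|A\|\le\sqrt K$.*

*Proof.* The matrix $\bar M$ also satisfies (2.1). Write $u=p+r$ and $\bar Mu=p-r$. Then $u_i(\bar Mu)_i=p_i^2-r_i^2\le p_i^2$, so (2.1) gives $\|p\|^2-\|r\|^2\ge-4\kappa\|p\|^2$. Thus $\|r\|\le\sqrt K\|p\|$. In particular, $(I+\bar M)u=2p=0$ forces $u=0$. Finally, $(I+\bar M)r=(I-\bar M)p$, and $p$ ranges over all of $\mathbb R^n$. □

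**2.2. The central path.** We move $xs$ first along $x^0s^0+\mu e$ with $\mu$ increasing, and then along $w+\mu e$ with $\mu$ decreasing. Let $w_{\max}$ be the largest entry of $x^0s^0$ and $w$. Choose three powers of two:

- $\sigma_{\rm in}$ is the largest with $1024\,\sigma_{\rm in}^2\le\min x^0s^0$;
- $\sigma_{\rm top}$ is the smallest with $\sigma_{\rm top}^2\ge32\,w_{\max}$;
- $\sigma_{\rm out}$ is the largest with $\sigma_{\rm out}\le\min\{\sigma_{\rm top}/2,\ \varepsilon/(4n\sigma_{\rm top})\}$.

A *grid value* is a number $\mu=\sigma^2(1+i/32)$, where $\sigma$ is a power of two and $i\in\{0,\dots,95\}$. Thus $\sigma^2\le\mu<4\sigma^2$. A *target* is a pair $(\bar w,\mu)$.

The first *leg* consists of the targets with $\bar w=x^0s^0$ and $\mu$ running up the grid from $\sigma_{\rm in}^2$ to $\sigma_{\rm top}^2$. The second leg has $\bar w=w$ and $\mu$ running down from $\sigma_{\rm top}^2$ to $\sigma_{\rm out}^2$. Number all targets $0,\dots,J$ in this order. Then

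$$J=O\Big(\log\frac{2n\,w_{\max}}{\min\{\varepsilon,\min x^0s^0\}}\Big)=O(L+\log n). \tag{2.2}$$

For a given target, let $\tau_i$ be the smallest power of two with $\tau_i^2\ge\max\{\bar w_i,\sigma^2\}$. Mark the quantities of the next target by $+$. Then

$$\frac{\sigma^+}{\sigma},\ \frac{\tau_i^+}{\tau_i}\in\Big\{\frac12,1,2\Big\},\qquad \|(\bar w^++\mu^+e)-(\bar w+\mu e)\|_\infty\le\frac{(\sigma^+)^2}{32}. \tag{2.3}$$

This also holds between the two legs, where $\tau=\tau^+=\sigma_{\rm top}e$.

The residual, the potential and the neighborhoods of a target are

$$a=\lambda\,\frac{xs-\bar w-\mu e}{\sigma\tau},\qquad \Phi=\sum_i\cosh a_i,\qquad \mathcal N(\rho)=\{(x,s)\in\mathcal F^0:\|a\|_\infty\le\rho\lambda\}.$$

Since $\sigma\le\tau_i$ and $\tau_i^2/4\le\bar w_i+\mu\le5\tau_i^2$, we have

$$\tau^2/8\le xs\le6\tau^2\qquad\text{on }\mathcal N(1/8). \tag{2.4}$$

**2.3. The model of computation.** We count bit operations and use two standard facts. Multiplication, division, square roots, and exponentials of arguments of size $O(P)$ can be computed to $P$ bits in $\tilde O(P)$ operations [1]. Two $k\times k$ matrices with $P$-bit entries can be multiplied in $\tilde O(k^\omega P)$ operations, where we fix $\omega=2.38$ [5]. Only $2<\omega\le5/2$ is used below.

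The next lemma is essentially from [6].

**Lemma 2.2.** *Let $X$ be a $k\times k$ matrix with $k\le2n$ and $\|X\|,\|X^{-1}\|\le2^P$, where $P\ge\beta$. From $O(P)$ bits of each entry, $X^{-1}$ can be computed with error $2^{-P}$ in $\tilde O(k^\omega P)$ bit operations.*

*Proof.* It suffices to invert $S=X^TX$ with error $2^{-O(P)}$. Its eigenvalues lie in $[2^{-2P},2^{2P}]$. Split $S$ into four blocks. Its inverse is assembled, with $O(1)$ products, from the inverses of the leading block and of its Schur complement. The eigenvalues of both lie in the same interval as those of $S$. Errors in these two inverses are therefore magnified by at most $2^{O(P)}$.

Each level of the recursion thus needs $O(P)$ more bits than the level above it. At that accuracy, the computed Schur complement, symmetrized, widens the eigenvalue interval by at most a factor two. The depth is $O(\log 2k)$, so words of length $O(P\log 2k)$ suffice. □

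## 3. The Interior-Point Algorithm

**3.1. Local models.** A *frame* for a target consists of vectors $\bar x,\bar s$, and vectors $\xi,\eta$ of powers of two with $\xi\eta=\sigma^2e$. It defines coordinates by

$$x=\bar x+\xi\hat x,\qquad s=\bar s+\eta\hat s,\qquad \hat x=p+r,\qquad \hat s=p-r .$$

Put $\bar M=DMD$ with $D=\operatorname{diag}(\xi/\sigma)$. The equation $s=Mx+q$ becomes

$$r=Ap+b,\qquad A=(I+\bar M)^{-1}(I-\bar M),\qquad b=-(I+\bar M)^{-1}\,\frac{M\bar x+q-\bar s}{\eta}. \tag{3.1}$$

We write $z(p)$ for the solution of $s=Mx+q$ with coordinate $p$, and call $z(0)$ the *base point*. Every iterate will be of the form $z(p)$. It therefore satisfies the linear equations exactly, even though we know $A$ and $b$ only approximately.

The function $f_i=(x_is_i-\bar w_i)/(\sigma\tau_i)$ is a polynomial in $(\hat x_i,\hat s_i)$ with four coefficients. The coefficient of $\hat x_i\hat s_i$ is $\sigma/\tau_i$. The partial derivatives and the residual are

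$$\pi_x=\frac{\partial f}{\partial\hat x}=\frac{s\xi}{\sigma\tau},\qquad \pi_s=\frac{\partial f}{\partial\hat s}=\frac{x\eta}{\sigma\tau},\qquad a=\lambda\Big(f-\frac{\mu}{\sigma^2}\cdot\frac\sigma\tau\Big). \tag{3.2}$$

The *model* of the frame consists of $A$, $b$ and the $4n$ coefficients of $f$. Errors in a model are measured entrywise.

The frame is *admissible* if $\|b\|_\infty\le1$, the base point lies in $\mathcal N(1/16)$, and $e/4\le\pi_s\le4e$ at the base point.

Two frames are related by a *transition*

$$\hat x=o_x+\Lambda_x\hat x^+,\qquad \hat s=o_s+\Lambda_s\hat s^+, \tag{3.3}$$

where $\Lambda_x,\Lambda_s$ are diagonal matrices of powers of two. Transitions will be stored and composed exactly.

**3.2. The search directions.** Let $(x,s)\in\mathcal N(1/8)$. For a direction with $\Delta s=M\Delta x$, put

$$d_x=\lambda\frac{s\,\Delta x}{\sigma\tau},\qquad d_s=\lambda\frac{x\,\Delta s}{\sigma\tau}.$$

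These pairs form an $n$-dimensional subspace $\mathcal L$. Let $\gamma=\sigma\tau/(\lambda xs)$, so that $0<\gamma\le e$ by (2.4). A step along the direction satisfies

$$\Delta a=d_x+d_s+\gamma d_xd_s,\qquad \Delta x/x=\gamma d_x,\qquad \Delta s/s=\gamma d_s. \tag{3.4}$$

We have $d_xd_s=(\lambda/\sigma)^2(xs/\tau^2)\,\Delta x\Delta s$. Hence (2.1) and (2.4) give

$$\sum_i[u_iv_i]_-\le48K\sum_i[u_iv_i]_+\qquad\text{for all }(u,v)\in\mathcal L. \tag{3.5}$$

Fix $\theta\ge2^\beta$, and put $g=\sinh a$ and $c=\cosh a+\theta e$. Let $c_x,c_s$ be any vectors between $c/2$ and $2c$. The search direction $d=(d_x,d_s)$ minimizes

$$g^T(d_x+d_s)+\tfrac12\sum_i\big(c_{x,i}d_{x,i}^2+c_{s,i}d_{s,i}^2\big)\quad\text{over }\mathcal L. \tag{3.6}$$

At the minimizer, put $\delta_i=c_{x,i}d_{x,i}^2+c_{s,i}d_{s,i}^2$. Then $\delta:=\sum_i\delta_i=-g^T(d_x+d_s)$. The step length is $\alpha=\frac1{32}\sqrt{\theta/(\theta+\delta)}$.

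In the frame, $d_x=\lambda\pi_x\Delta\hat x$ and $d_s=\lambda\pi_s\Delta\hat s$. Define

$$B=\begin{pmatrix}I+A\\ I-A\end{pmatrix},\qquad h=\lambda B^T\begin{pmatrix}g\pi_x\\ g\pi_s\end{pmatrix},\qquad W=\lambda^2\begin{pmatrix}c\,\pi_x^2\\ c\,\pi_s^2\end{pmatrix}.$$

Choosing $c_x,c_s$ amounts to choosing a vector $\bar W$ between $W/2$ and $2W$. With $H=B^T\operatorname{diag}(\bar W)B$, the step takes $p$ to

$$p-\frac1{32}\sqrt{\frac{\theta}{\theta+h^TH^{-1}h}}\;H^{-1}h. \tag{3.7}$$

**3.3. The algorithm.** The absolute constants $C_0$ and $C_2$ are fixed in Lemmas 4.4 and 5.1. In Algorithm 1, "approximate" means: choose a vector with $(C_0+1)\beta$ fractional bits within distance $2^{-C_0\beta}$ of the exact value.

> **Algorithm 1. One phase**
>
> **Input:** an approximate model of an admissible frame for target $j<J$.
>
> 1. Set $p:=0$.
> 2. For $\theta=2^{200\beta},2^{200\beta-1},\dots,2^\beta$, repeat the following *iteration* $256\,\Gamma$ times: choose $\bar W$ between $W/2$ and $2W$, and replace $p$ by an approximation of (3.7).
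> 3. Let $o_x,o_s$ approximate the coordinates $\hat x,\hat s$ of $z(p)$.
> 4. Choose $\Lambda_x$, and put $\Lambda_s=(\sigma^+/\sigma)^2\Lambda_x^{-1}$, so that $e/2\le\pi_s^+\le2e$ at $z(p)$. Here $\pi_s^+=\Lambda_x^{-1}\big(\pi_s\sigma^+\tau/(\sigma\tau^+)\big)$.
> 5. Return the transition (3.3).

> **Algorithm 2. The recursive IPM**
>
> **Procedure** ADVANCE$(j,k,\text{model})$:
>
> 1. If $k=1$, return the result of Algorithm 1.
> 2. Put $k_1=\lceil k/2\rceil$ and $k_2=k-k_1$.
> 3. Call ADVANCE$(j,k_1,\cdot)$ on the model rounded to $C_2k_1\beta+1$ fractional bits.
> 4. From the returned transition and the unrounded model, compute a model of the new frame by Lemma 4.6.
> 5. Call ADVANCE$(j+k_1,k_2,\cdot)$ on that model rounded to $C_2k_2\beta+1$ fractional bits.
> 6. Return the composition of the two transitions.
>
> **Main program:**
>
> 1. Take $(\bar x,\bar s)=(x^0,s^0)$, and take $\xi$ within a factor two of $\sigma x^0/\tau$ for target $0$.
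> 2. For each leg in turn, let $k$ be the number of its targets other than target $J$. Compute the model of the current frame from the data with error $2^{-C_2k\beta}$. Call ADVANCE for these $k$ targets, and apply the returned transition to the frame.
> 3. Compute an accurate approximation $x$ to the first component of the last base point, and return $(x,Mx+q)$.

## 4. Analysis of the Algorithm

We first study an exact step. The key estimate bounds the gradient in terms of $\delta$.

**Lemma 4.1.** *At a point of $\mathcal N(1/8)$, we have $\|g\|^2\le2^{18}K\delta(\delta+\theta)$. In particular, $\Phi\ge\Gamma\theta$ implies $\delta\ge\theta$.*

*Proof.* Put $y=g+c_xd_x$ and $y'=g+c_sd_s$. Optimality in (3.6) means that $(y,y')\perp\mathcal L$. Define

$$m_i=\max\{c_{x,i}|d_{x,i}|,\ c_{s,i}|d_{s,i}|\},\qquad G=\{i:|g_i|>2m_i\},\qquad \mathcal E=\sum_{i\notin G}m_i^2 .$$

For $i\notin G$ we have $c_i\le|g_i|+1+\theta\le2m_i+2\theta$. Therefore

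$$m_i^2\le2c_i\delta_i\le4m_i\delta_i+4\theta\delta_i\le\tfrac12m_i^2+8\delta_i^2+4\theta\delta_i .$$

Summing gives

$$\mathcal E\le16\,\delta(\delta+\theta). \tag{4.1}$$

For $i\in G$, put $\varphi_i=y_i/g_i$ and $\psi_i=y_i'/g_i$. For $i\notin G$, put $\varphi_i=\psi_i=1$. All these numbers lie in $[1/2,3/2]$. For $(u,v)\in\mathcal L$, let $\chi=\varphi u+\psi v$. Then $u_iv_i\le\chi_i^2/(4\varphi_i\psi_i)\le\chi_i^2$, and

$$\tfrac14(u_i^2+v_i^2)\le\chi_i^2-2\varphi_i\psi_iu_iv_i\le\chi_i^2+\tfrac92[u_iv_i]_- .$$

By (3.5),

$$\|u\|^2+\|v\|^2\le4(1+216K)\|\chi\|^2\le900K\|\chi\|^2 .$$

So the map $(u,v)\mapsto\chi$ from $\mathcal L$ to $\mathbb R^n$ is injective, and hence bijective.

Choose $(u,v)$ so that $\chi$ agrees with $g$ on $G$ and vanishes elsewhere. Orthogonality gives

$$0=y^Tu+y'^Tv=\|\chi\|^2+\sum_{i\notin G}(y_iu_i+y_i'v_i).$$

Outside $G$ we have $|y_i|,|y_i'|\le3m_i$. Hence $\|\chi\|^2\le\sqrt{18\mathcal E}\cdot30\sqrt K\,\|\chi\|$. It follows that

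$$\|g\|^2\le\|\chi\|^2+4\mathcal E\le(16200K+4)\,\mathcal E\le2^{14}K\mathcal E .$$

Together with (4.1), this proves the first claim.

For the second, note that $\Phi\le n+\sqrt n\,\|g\|$ and $\theta\ge n$. If $\Phi\ge\Gamma\theta$, then $\|g\|\ge2^{10}\sqrt K\,\theta$. So $\delta(\delta+\theta)\ge4\theta^2$, which implies $\delta\ge\theta$. □

**Lemma 4.2.** *From a point of $\mathcal N(1/8)$, the exact step (3.7) has $\|\alpha d\|\le1/16$ and leads to a strictly feasible point. It does not increase $\Phi$, and it decreases $\Phi$ by at least $\theta/64$ if $\Phi\ge\Gamma\theta$. Moreover, $\|\Delta a\|\le0.1$ and $\|\Delta\ln W\|\le0.4$.*

*Proof.* Since $c_x,c_s\ge\theta e/2$, we have $\|d\|^2\le2\delta/\theta$. Hence $\|\alpha d\|\le1/16$, and positivity follows from (3.4).

Put $\nu_i^2=\alpha^2(d_{x,i}^2+d_{s,i}^2)$. By (3.4), $|\Delta a_i|\le1.5\,\nu_i$, so $\|\Delta a\|\le0.1$. We use the inequality

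$$\cosh(a+t)\le\cosh a+t\sinh a+\tfrac12\exp(|t|)\,t^2\cosh a .$$

Together with (3.4), it gives

$$\Delta\Phi\le-\alpha\delta+2\sum_ic_i\nu_i^2\le-\alpha\delta+4\alpha^2\delta\le-\tfrac78\alpha\delta .$$

If $\Phi\ge\Gamma\theta$, then $\delta\ge\theta$ by Lemma 4.1. In that case $\alpha\delta\ge\theta/(32\sqrt2)$, which gives the stated decrease.

Finally, $|\Delta\ln c_i|\le|\Delta a_i|$, and $\|\Delta\ln(\pi_x,\pi_s)\|\le2\|\alpha d\|$ by (3.4). Thus $\|\Delta\ln W\|\le0.1\sqrt2+1/4\le0.4$. □

The next lemma shows that a phase never meets a large number, whatever the sizes of $M$, $q$ and $w$.

**Lemma 4.3.** *Let the frame be admissible. Then all entries of its model are $2^{O(\beta)}$ in absolute value. So are the entries of $p$, $\pi_x^{\pm1}$ and $\pi_s^{\pm1}$ at every $z(p)\in\mathcal N(1/8)$.*

*Proof.* At the base point, $\pi_x\pi_s=xs/\tau^2$. By (2.4) and admissibility, $\pi_x^{\pm1}$ and $\pi_s^{\pm1}$ are $O(1)$ there. The value of $f$ there is $O(1)$ by (3.2), and the mixed coefficient of $f$ is at most $1$. The base point has coordinates $(\hat x,\hat s)=(b,-b)$ with $\|b\|_\infty\le1$. Hence all coefficients of $f$ are $O(1)$. Lemma 2.1 bounds $A$.

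Now let $(x,s)$ and $(x',s')$ lie in $\mathcal N(1/8)$, with difference $(\Delta x,\Delta s)$. Then $|x's'-xs|\le\sigma\tau/4$. The arithmetic-geometric mean inequality and (2.4) give

$$\Delta x_i\Delta s_i\le\big(\sqrt{x_i's_i'}-\sqrt{x_is_i}\big)^2\le\sigma^2/8 .$$

By (2.1), it follows that $|\Delta x_i\Delta s_i|\le nK\sigma^2$ for all $i$.

Put $u=s\Delta x/(\sigma\tau)$ and $v=x\Delta s/(\sigma\tau)$. Then $|u_i+v_i|\le1/4+nK$ and $|u_iv_i|\le6nK$, so $|u_i|,|v_i|\le4nK$. Consequently

$$\frac{x_i'}{x_i}=1+\frac{\sigma\tau_iu_i}{x_is_i}\le33nK .$$

The same bound holds for $s_i'/s_i$ and, by symmetry, for both reciprocals.

Take $(x,s)$ to be the base point. These ratio bounds control $\pi_x^{\pm1}$ and $\pi_s^{\pm1}$ at $(x',s')$. The coordinate of $(x',s')$ is $p=(u/\pi_x+v/\pi_s)/2$, with $\pi_x,\pi_s$ evaluated at the base point, so it is bounded too. □

We now allow for rounding.

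**Lemma 4.4.** *For a sufficiently large absolute constant $C_0$, the following holds in Algorithm 1. All iterates lie in $\mathcal N(1/8)$. For fixed $\theta$, each iteration has $\|\Delta\ln W\|\le1/2$. The returned frame is admissible for target $j+1$. The entries of $o_x,o_s,\Lambda_x^{\pm1},\Lambda_s^{\pm1}$ are $2^{O(\beta)}$.*

*Proof.* Suppose the current iterate lies in $\mathcal N(1/8)$. By Lemmas 4.2 and 4.3, the exact new point has $\|a\|_\infty=O(\beta)$, and its $p,\pi_x^{\pm1},\pi_s^{\pm1}$ are $2^{O(\beta)}$. The vectors $a,\pi_x,\pi_s$ are polynomials in $p$ of degree at most two, with coefficients of size $2^{O(\beta)}$. Hence $a$, $\Phi$, $\ln\pi_x$, $\ln\pi_s$ and $\ln W$ are $2^{O(\beta)}$-Lipschitz within distance $2^{-O(\beta)}$ of that point. None of these constants depends on $C_0$.

For large $C_0$, rounding therefore keeps $\pi_x,\pi_s>0$, that is, $x,s>0$. It changes $\Phi$ by at most $\theta/128$ and $\ln W$ by at most $0.1$. So an iteration decreases $\Phi$ by at least $\theta/128$ if $\Phi\ge\Gamma\theta$. Otherwise it ends with $\Phi\le2\Gamma\theta$.

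Suppose that the iterations for some $\theta$ start with $\Phi\le4\Gamma\theta$. Then this bound persists, and it gives

$$\|a\|_\infty\le\ln(8\Gamma\theta)\le208\beta\ln2<\lambda/8 .$$

Thus the iterates stay in $\mathcal N(1/8)$. After $256\,\Gamma$ iterations we have $\Phi\le2\Gamma\theta$, which is the starting condition for $\theta/2$. The first starting condition holds because the base point has $\Phi\le n\exp(128\beta)\le2^{186\beta}$. At the last iterate $z$,

$$\|a\|_\infty\le\ln(4\Gamma\,2^\beta)\le9\beta\ln2\le\lambda/256 .$$

The size bounds on the transition follow from Lemma 4.3. The new coordinates $(p^+,r^+)$ of $z$ have size at most $2^{(O(1)-C_0)\beta}$. By Lemma 2.1, so has $b^+=r^+-A^+p^+$. The same then holds for the difference between $z$ and the new base point, in the coordinates of either frame.

For large $C_0$, we thus have $\|b^+\|_\infty\le1$. The new base point is positive, satisfies $e/4\le\pi_s^+\le4e$, and lies in $\mathcal N(1/128)$ for the old target. By (2.3), it satisfies

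$$|xs-\bar w^+-\mu^+e|\le\frac{\sigma\tau}{128}+\frac{(\sigma^+)^2}{32}e\le\frac{\sigma^+\tau^+}{16}.$$

So the new frame is admissible. □

**Lemma 4.5.** *There is an absolute constant $C_1$ such that Algorithm 1 can be carried out from a model with error $2^{-C_1\beta}$ and $O(\beta)$ bits per entry. It makes $O(\sqrt{nK}\,\beta)$ iterations and uses $\tilde O(\sqrt K\,n^{5/2}\beta^2)$ bit operations.*

*Proof.* The iteration count is immediate. Lemmas 4.3 and 4.4 apply to every initial part of a run. They show that $\|a\|_\infty=O(\beta)$ and that the model, $p$, $h$, $W^{\pm1}$ and $\theta$ are $2^{O(\beta)}$. Since $B^TB=2(I+A^TA)\succeq2I$, the norms of $H$ and $H^{-1}$ are also $2^{O(\beta)}$.

For given $p$ and $\bar W$, the quantities in Steps 2–4 are therefore $2^{O(\beta)}$-Lipschitz in the model and in $H^{-1}$, under perturbations of size $2^{-O(\beta)}$. So $O(\beta)$ accurate bits of the model and of $H^{-1}$ meet all tolerances. Given these, an iteration costs $\tilde O(n^2\beta)$. The ratios $\mu/\sigma^2$, $\sigma^+/\sigma$ and $\tau^+/\tau$ are obtained from $j$ and the binary exponents of $\bar w$, which are computed once.

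*Choosing $\bar W$.* Put $m=\lceil\frac12\log_2n\rceil+1$. Divide the iterations for each $\theta$ into blocks of length at most $2^m$. At step $t$ of a block, compute $\tilde W^t$ with $\|\ln\tilde W^t-\ln W\|\le0.1$. By Lemma 4.4, $\|\ln\tilde W^{t+1}-\ln\tilde W^t\|\le1$.

At $t=0$, set $\bar W=\tilde W^0$. At $t>0$, reset $\bar W_i$ to $\tilde W_i^t$ if, for some $\ell\ge0$ with $2^\ell$ dividing $t$, the numbers $\tilde W_i^t$ and $\tilde W_i^{t-2^\ell}$ differ by a factor greater than $1+1/(4m)$.

The time since the last reset of an entry splits into at most $2m$ dyadic intervals, none of which triggered a reset. Hence $|\ln\bar W_i-\ln W_i|\le1/2+0.1<\ln2$, as required.

A reset triggered at scale $2^\ell$ needs a logarithmic change of at least $1/(5m)$. So if $2^\ell$ is the largest power of two dividing $t$, the number of resets at step $t$ is $k=O(m^24^\ell)$.

*Maintaining the inverse.* Let $\tilde H$ be formed from the stored $A$ and from $\bar W$. Fix $\epsilon_0=2^{-C\beta}$, with $C$ a large absolute constant. We keep a matrix $Z$ with $O(\beta)$-bit entries and $\|Z^{-1}-\tilde H\|\le(t+1)\epsilon_0$. At $t=0$ it comes from Lemma 2.2.

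The resets change $\tilde H$ by $U^TEU$, where $U$ consists of $k$ rows of the stored $B$ and $E$ is diagonal. By the Woodbury identity,

$$Y:=(Z^{-1}+U^TEU)^{-1}=Z-ZU^TE\,(I+UZU^TE)^{-1}UZ .$$

The matrix $Y^{-1}$ has the same error as $Z^{-1}$ had. Both $Y$ and $(I+UZU^TE)^{-1}=I-UYU^TE$ have norm $2^{O(\beta)}$. By Lemma 2.2, we can compute $Y$ so accurately that rounding adds at most $\epsilon_0$ to the error of its inverse.

This update costs $\tilde O(n^2k^{\omega-2}\beta)\le\tilde O(n^22^\ell\beta)$, because $\omega\le5/2$. It occurs at most once in $2^\ell$ steps. The inversion at the start of a block costs $\tilde O(n^\omega\beta)$, and $2^m\ge\sqrt n$. The amortized cost of an iteration is therefore $\tilde O(n^2\beta)$. □

It remains to move a model across many phases at once.

**Lemma 4.6.** *There is an absolute constant $C_3$ with the following property. Let two frames for targets of the same leg be joined by $k$ phases, with the composed transition known exactly. Suppose that the first model is known with error $2^{-P}$ and $O(P)$ bits per entry, where $P\ge C_3k\beta$. Then the second model can be computed with error $2^{-P+C_3k\beta}$ in $\tilde O(n^\omega P)$ bit operations.*

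*Proof.* Write the composed transition as (3.3). By Lemma 4.4, the entries of $o_x,o_s,\Lambda_x^{\pm1},\Lambda_s^{\pm1}$ are $2^{O(k\beta)}$, and they have $O(k\beta)$ bits.

Equation (3.1) reads $(I-A)\hat x-(I+A)\hat s=2b$. Substitute (3.3), and put $N=(I-A)\Lambda_x+(I+A)\Lambda_s$. The resulting equation holds whenever $r^+=A^+p^++b^+$. Hence

$$NA^+=(I+A)\Lambda_s-(I-A)\Lambda_x,\qquad Nb^+=2b-(I-A)o_x+(I+A)o_s. \tag{4.2}$$

The first identity gives $N(I+A^+)=2(I+A)\Lambda_s$ and $N(I-A^+)=2(I-A)\Lambda_x$. Therefore

$$N^{-1}=\tfrac14\big[(I+A^+)\Lambda_s^{-1}+(I-A^+)\Lambda_x^{-1}\big].$$

Lemma 2.1 applies to both $A$ and $A^+$, so $\|N\|,\|N^{-1}\|\le2^{O(k\beta)}$. For large $C_3$, the error in $N$ is at most $1/(2\|N^{-1}\|)$. Solving (4.2) then magnifies the error of the model by at most $2^{O(k\beta)}$. Lemma 2.2 gives the cost.

Finally, $\bar w$ is the same for both frames. So $f_i^+$ is obtained from $f_i$ by substituting (3.3) and multiplying by $\sigma\tau_i/(\sigma^+\tau_i^+)$, a known power of two in $[4^{-k},4^k]$. This is a linear map on the four coefficients, of norm $2^{O(k\beta)}$. □

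## 5. Polynomial Complexity Bound

Fix an integer $C_2\ge\max\{C_1,\,C_3+1\}$.

**Lemma 5.1.** *Let targets $j,\dots,j+k-1<J$ belong to one leg. Suppose that* ADVANCE$(j,k,\cdot)$ *receives a model of an admissible frame for target $j$, with error $2^{-C_2k\beta}$ and $O(k\beta)$ bits per entry. Then it runs $k$ phases and returns the exact transition to an admissible frame for target $j+k$. The work outside the phases is $\tilde O(n^\omega k\beta)$.*

*Proof.* For $k=1$, use Lemmas 4.4 and 4.5.

Let $k>1$. The rounded model in Step 3 has error at most

$$2^{-C_2k\beta}+2^{-C_2k_1\beta-1}\le2^{-C_2k_1\beta}.$$

By induction, the first call reaches an admissible frame for target $j+k_1$, which lies in the same leg. Lemma 4.6 computes the model of that frame with error at most

$$2^{-C_2k\beta+C_3k_1\beta}\le2^{-C_2k_2\beta-2}.$$

After rounding, the error is at most $2^{-C_2k_2\beta}$, so induction applies to the second call.

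Composing two transitions costs $\tilde O(nk\beta)$. The work $T(k)$ outside the phases thus satisfies $T(k)\le T(k_1)+T(k_2)+\tilde O(n^\omega k\beta)$. The recursion has depth $O(\log 2k)$, and the claim follows. □

Admissibility is a property of the exact problem, and every phase restores it. Errors in the models therefore do not accumulate in the iterates.

**Theorem 5.1.** *Let $M$ be a $P_*(\kappa)$-matrix with a given integer $\kappa\ge0$, let $w\ge0$, and let $(x^0,s^0)\in\mathcal F^0$ be given. Suppose that $\varepsilon>0$ and the entries of $M,q,w,x^0,s^0$ are fractions with numerators and denominators of at most $L$ bits. Then Algorithm 2 deterministically returns a rational point $(x,s)\in\mathcal F^0$ with $\|xs-w\|\le\varepsilon$. With $J$ as in (2.2), it makes*

$$O\big(\sqrt{n(1+\kappa)}\;\beta J\big)$$

*iterations and uses*

$$\tilde O\big(\sqrt{1+\kappa}\;n^{5/2}\beta^2J+n^\omega L\big)\le\tilde O\big(\sqrt{1+\kappa}\;n^{5/2}\beta^2L\big)$$

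*bit operations.*

*Proof.* In the initial frame, $b=0$ and the base point is $(x^0,s^0)$. At that point, $|a_i|/\lambda=\sigma_{\rm in}/\tau_i\le1/32$, and $\pi_s=\sigma x^0/(\tau\xi)$ lies between $e/2$ and $2e$. So the frame is admissible.

By Lemma 4.4, all later frames have $O(L+J\beta)$ bits per entry. By Lemma 2.1, the matrix in (3.1) satisfies

$$\|(I+\bar M)^{-1}\|=\tfrac12\|I+A\|\le\sqrt K .$$

By Lemma 2.2, the model at the start of each leg can therefore be computed in $\tilde O(n^\omega(L+J\beta))$ bit operations.

Lemma 5.1, applied to each leg, yields an admissible frame for target $J$. For that target, $\mu=\sigma_{\rm out}^2$ and $\tau\le\sigma_{\rm top}e$. Its base point $(x^*,s^*)\in\mathcal F^0$ satisfies

$$\|x^*s^*-w\|_\infty\le\sigma_{\rm out}^2+\frac{\sigma_{\rm out}\sigma_{\rm top}}{16}\le\frac{\varepsilon}{4n}.$$

By (3.2), (2.4) and admissibility, the entries of $x^*,s^*$ and their reciprocals are $2^{O(L+J\beta)}$.

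Compute $x^*=\bar x+\xi b$ from (3.1) with error $2^{-C(L+J\beta)}$, where $C$ is a large absolute constant, and call the result $x$. Evaluate $s=Mx+q$ exactly, adding the fractions of each row along a binary tree. Then $x,s>0$ and $\|xs-x^*s^*\|\le\varepsilon/2$, so $\|xs-w\|\le\varepsilon$. This last step costs $\tilde O(n^\omega(L+J\beta))$.

There are $J$ phases. Adding the bounds of Lemmas 4.5 and 5.1 and using (2.2) completes the proof. □

**Remark 5.1.** All work outside the phases costs $\tilde O(n^\omega(L+J\beta))$. Up to logarithmic factors, this is the price of one Newton system solved with words of that length. Any routine that returns a transition as in Lemma 4.4, with $O(\beta)$-bit entries, from an $O(\beta)$-bit model can replace Algorithm 1.

## 6. Conclusions

For rational $P_*(\kappa)$-WLCPs with known $\kappa$ and a given strictly feasible point, we have shown the following.

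(i) The bit complexity is nearly linear in the number of digits.

(ii) The iterations read only $O(\beta)$ bits per entry of a local model, whatever the accuracy, the weights and the conditioning of $M$.

(iii) The factor $1+\kappa'$ in (1.2) is replaced by $\sqrt{1+\kappa}\,\beta$, and the hypothesis $x^0s^0\ge w>0$ is dropped. The start and the weights enter the iteration bound only through the logarithm in (2.2).

The bound remains polynomial in $\kappa$ rather than in $\log\kappa$. Its constants are large, and we report no numerical experiments. Two questions remain open here:

(i) Can a phase be carried out in $\tilde O(\sqrt{1+\kappa}\,n^\omega\beta^{O(1)})$ bit operations? By Remark 5.1, this would replace $n^{5/2}$ by $n^\omega$.

(ii) Does the recursion on the precision extend to symmetric cones?
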